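# Optimisation with Parametric Uncertainty: When Do the ADMM Decisions Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Alternating Direction Method of Multipliers (ADMM) can be run while the right-hand side of its linear constraints is still being estimated. Convergence is known for summable estimation errors, a condition that excludes the sample mean. We ask how accurate the estimator must be for the primal iterates to converge to a single minimiser. Assuming a saddle point, a bounded solution set and non-empty estimated constraint sets, we show that the answer depends on the cost of the second block. If this cost is separable or piecewise linear-quadratic, every convergent estimator suffices, although the multipliers may oscillate forever. If it is piecewise linear-quadratic plus a convex term with $\alpha$-Hölder gradient, errors in $\ell^{1+\alpha}$ suffice. This condition is sharp for each $\alpha\in[0,1]$: every decreasing error bound outside $\ell^{1+\alpha}$ admits a divergent example. We also give a planar problem with Lipschitz gradient on which the sample mean causes almost sure divergence.

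*Keywords:* Convex optimisation, uncertain systems, ADMM, non-summable errors.

## 1. INTRODUCTION

An optimisation algorithm that runs alongside an estimator should eventually settle on a decision. When the minimiser is not unique, this requires more than approaching the optimal cost. Two energy suppliers could, for example, keep exchanging load indefinitely while their total cost converges. In this paper we ask which estimators rule out such behaviour.

The setting is that of Pan and Cannon (2023):

$$\min_{x,z}\ \bar f(x)+g(z)\quad\text{subject to}\quad x-z=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. At iteration $k$ the solver knows only

$$f^k(x)=\tfrac12x^\intercal Qx+c^\intercal x+\mathcal I_{\mathcal C^k}(x),\qquad \mathcal C^k=\{x\mid Ax\le b+D\hat p^k\}. \tag{2}$$

Here $Q\succeq0$, and $\hat p^k=\bar p+\delta^k$ estimates a parameter $\bar p\in\mathbb R^m$. Replacing $\hat p^k$ by $\bar p$ gives the true data $\bar f$ and $\bar{\mathcal C}$.

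Pan and Cannon (2023) insert the latest estimate into each ADMM iteration and call the method ADMM-PU. They prove convergence of the cost, multiplier and residual when $\sum_k\|\delta^k\|<\infty$. Their simulations suggest that the cost also converges with a running average of measurements, which violates this condition. They do not consider convergence of $x^k$ itself.

Summability is the classical condition for inexact splitting methods (Eckstein and Bertsekas, 1992), and it does give convergence of $x^k$. It cannot be weakened for arbitrary additive errors, which can push an iterate back and forth along the solution set. Le et al. (2026) allow non-summable errors in proximal methods by adding a Tikhonov term, and bound the asymptotic distance to the solution set.

Simultaneous estimation and optimisation is also studied as misspecified optimisation. Aybat et al. (2016) bound infeasibility and suboptimality for augmented Lagrangian schemes, and Ahmadi and Yazdandoost Hamedani (2025) obtain rates for saddle point methods. Bounds of this kind do not control motion along the solution set.

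Two other lines of work supply ideas used here. Meshulam (1996) bounds products of projections onto finitely many affine subspaces by induction on dimension; see Bauschke and Tung (2025) for polyhedra and Dupuis and Ishii (1991) for related stability of polyhedral Skorokhod maps. Our Lemma 3 uses an induction of this type. Devolder et al. (2014) observe that evaluating a Lipschitz gradient at a shifted point causes an oracle error quadratic in the shift. This anticipates our exponent $2$ in the case $\alpha=1$.

We exploit the fact that the errors in (2) enter only through the constraints. Under Assumption 1 below, the primal iterates of the unmodified algorithm converge under the following conditions, where PLQ stands for piecewise linear-quadratic.

| Cost $g$ | Condition on the errors |
|---|---|
| separable, or PLQ | $\delta^k\to0$ |
| PLQ plus a convex term with locally $\alpha$-Hölder gradient, $0<\alpha\le1$ | $(\delta^k)\in\ell^{1+\alpha}$ |
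| PLQ plus a convex $C^1$ term, or arbitrary | $(\delta^k)\in\ell^1$ (classical) |

The first two rows are Theorem 4. Theorem 7 shows that the last two are sharp as bounds on the size of the errors. Theorem 8 treats the running average.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, the indicator function of $\mathcal C$ is $\mathcal I_{\mathcal C}$, and $t_\pm=\max\{\pm t,0\}$. We write $\mathbf{prox}_\varphi v=\arg\min_x\{\varphi(x)+\frac12\|x-v\|^2\}$ and $R_\varphi=2\mathbf{prox}_\varphi-I$. The letter $C$ denotes a constant that is independent of $k$ and may change between occurrences.

A convex function is *PLQ* if its domain is a finite union of polyhedra, called pieces, on each of which it is a polynomial of degree at most two. It is *separable* if it equals $\sum_i g_i(z_i)$ for closed proper convex functions $g_i$ of one variable.

For $0\le\alpha\le1$, the class $\mathcal G_\alpha$ consists of the sums $\psi+h$ in which $\psi$ is convex PLQ and $h$ is convex and $C^1$ on an open convex set containing $\operatorname{dom}\psi$. If $\alpha>0$ we also require $\nabla h$ to be locally $\alpha$-Hölder.

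## 2. PROBLEM FORMULATION

We absorb the penalty parameter into $Q$, $c$ and $g$. The ADMM-PU iteration is then

$$x^{k+1}=\mathbf{prox}_{f^k}(z^k-u^k),\quad z^{k+1}=\mathbf{prox}_g(x^{k+1}+u^k),\quad u^{k+1}=u^k+x^{k+1}-z^{k+1}. \tag{3}$$

After discarding the initial point we have $u^k\in\partial g(z^k)$ for all $k$. The variable $v^k=z^k+u^k$ then satisfies $z^k=\mathbf{prox}_gv^k$ and

$$v^{k+1}=T^kv^k,\qquad T^k=\tfrac12(I+R_{f^k}R_g).$$

The corresponding operator for $\bar f$ is $\bar T$. Both $\bar T$ and $I-\bar T$ are firmly non-expansive. We also use

$$r^k:=x^{k+1}-z^k=v^{k+1}-v^k,\qquad w^{k+1}:=-u^k-r^k\in\partial f^k(x^{k+1}).$$

The following assumption is in force throughout.

**Assumption 1.**

(a) Every $\mathcal C^k$ is non-empty.

(b) There exist $x^*,u^*$ with $u^*\in\partial g(x^*)$ and $-u^*\in\partial\bar f(x^*)$.

(c) The set $\mathcal X$ of minimisers of $\bar f+g$ is bounded.

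By convex duality, the multiplier set $\mathcal U=\partial g(x^*)\cap(-\partial\bar f(x^*))$ is the same for all $x^*\in\mathcal X$. It may be unbounded. We have (Bauschke et al., 2012)

$$\mathbf{Fix}(\bar T)=\mathcal X+\mathcal U,\qquad(\mathcal X-\mathcal X)\perp(\mathcal U-\mathcal U). \tag{4}$$

Put $d(v)=\mathbf{dist}(v,\mathbf{Fix}(\bar T))$. If $\bar x+\bar u$ is the fixed point nearest to $v$, non-expansiveness gives

$$\|\mathbf{prox}_gv-\bar x\|,\quad\|v-\mathbf{prox}_gv-\bar u\|,\quad\|v-\bar Tv\|\ \le\ d(v). \tag{5}$$

We use three standard facts about polyhedra.

**(P1)** Disjoint non-empty polyhedra are a positive distance apart. For intersecting polyhedra, $\mathbf{dist}(y,P_1\cap P_2)\le C(\mathbf{dist}(y,P_1)+\mathbf{dist}(y,P_2))$ for all $y$ (Hoffman, 1952).

**(P2)** If the graph of a set-valued map $F$ is a finite union of polyhedra, then $F(y')$ lies within distance $C\|y'-y\|$ of $F(y)$ for all $y'$ near $y$ (Robinson, 1981). The subdifferential of a convex PLQ function and its inverse have such graphs, and their values are polyhedra (Rockafellar and Wets, 1998, 10.21, 11.14, 12.30). Taking $F=(I-\bar T)^{-1}$ shows that, for PLQ $g$,

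$$d(v)\le C\|v-\bar Tv\|\quad\text{whenever }\|v-\bar Tv\|\text{ is sufficiently small.} \tag{6}$$

**(P3)** Suppose a linear function has finite maxima over both $\{Ax\le b'\}$ and $\{Ax\le b''\}$. Then each maximiser over the first set is within $C\|b'-b''\|$ of a maximiser over the second, where $C$ depends only on $A$ (Schrijver, 1986, Theorem 10.5).

## 3. ADMM WITH NON-SUMMABLE ESTIMATION ERRORS

The results of this section are deterministic, so they apply to each sample path of a random estimator. We first measure how far the estimation error can violate monotonicity. The second assertion below is Lemma 1 of Pan and Cannon (2023).

**Lemma 1.** If $w\in\partial f^k(x)$ and $w'\in\partial\bar f(x')$, then

$$\langle w-w',x-x'\rangle\ge-C\|\delta^k\|\big(\|w-w'\|+\|\delta^k\|\big), \tag{7}$$

where $C$ depends only on $Q,A,D$. Consequently there is $\bar e$ such that $\|T^kv-\bar Tv\|\le\bar e\|\delta^k\|$ for all $v$ and $k$.

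**Proof.** Write $w=Qx+c+\nu$ and $w'=Qx'+c+\nu'$, where $\nu$ is normal to $\mathcal C^k$ at $x$ and $\nu'$ is normal to $\bar{\mathcal C}$ at $x'$. Since $\nu'$ is a non-negative combination of the rows of $A$, the function $\langle\nu',\cdot\rangle$ has a finite maximum over $\mathcal C^k$. By (P3) it has a maximiser $x''$ with $\|x''-x'\|\le C\|\delta^k\|$. Since $\langle\nu-\nu',x-x''\rangle\ge0$,

$$\langle w-w',x-x'\rangle\ge\|Q^{1/2}(x-x')\|^2-C\|\delta^k\|\big(\|w-w'\|+\|Q(x-x')\|\big).$$

Young's inequality gives (7). For the second assertion take $x=\mathbf{prox}_{f^k}R_gv$ and $x'=\mathbf{prox}_{\bar f}R_gv$. Then $T^kv-\bar Tv=x-x'$, and (7) applies with $w-w'=-(x-x')$. □

Together with (5), this gives

$$\|z^{k+1}-z^k\|\le\|r^k\|\le d(v^k)+\bar e\|\delta^k\|. \tag{8}$$

Next we show that the iterates approach the fixed point set.

**Lemma 2.** If $g$ is separable or belongs to $\mathcal G_0$, and $\delta^k\to0$, then $d(v^k)\to0$.

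**Proof.** Let $S=I-\bar T$ and fix $\rho>0$. We claim that there is $\zeta>0$ with $\|Sv\|\ge\zeta$ whenever $d(v)=\rho$.

Otherwise choose $v_j$ with $d(v_j)=\rho$ and $Sv_j\to0$. Put $z_j=\mathbf{prox}_gv_j$ and $u_j=v_j-z_j$. By (5) and Assumption 1(c) we may assume $z_j\to z$. Since $Sv_j-u_j\in\partial\bar f(z_j-Sv_j)$, (P2) gives $\mathbf{dist}(u_j,-\partial\bar f(z))\to0$.

We also have $\mathbf{dist}(u_j,\partial g(z))\to0$ along a subsequence. For $g\in\mathcal G_0$ this follows from (P2) and continuity of $\nabla h$. For separable $g$, let each coordinate $u_{j,i}$ converge in $[-\infty,\infty]$. A finite limit belongs to $\partial g_i(z_i)$. If the limit is infinite, recall that $u_j$ is within $\rho$ of $\mathcal U\subseteq\partial g(x^*)$. Hence $u_{j,i}$ is eventually interior to the interval $\partial g_i(x_i^*)$. Monotonicity then forces $z_{j,i}=x_i^*$, so $z_i=x_i^*$ and $u_{j,i}\in\partial g_i(z_i)$.

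By (P1), the polyhedra $\partial g(z)$ and $-\partial\bar f(z)$ intersect, and the distance from $u_j$ to their intersection tends to zero. Thus $z\in\mathcal X$, the intersection is $\mathcal U$, and $d(v_j)\to0$. This contradiction proves the claim.

Now let $d(v)\ge\rho$, let $v^*$ be the nearest fixed point, and put $v'=v^*+\rho(v-v^*)/d(v)$. Then $d(v')=\rho$, and firm non-expansiveness of $S$ gives

$$\langle Sv,v-v^*\rangle\ge\langle Sv',v-v^*\rangle\ge\frac{d(v)}\rho\|Sv'\|^2\ge\frac{\zeta^2}\rho d(v).$$

Since $\|\bar Tv-v^*\|^2\le d(v)^2-\langle Sv,v-v^*\rangle$, we obtain $d(\bar Tv)\le d(v)-\zeta^2/(2\rho)$. Moreover $d(\bar Tv)\le d(v)$ for every $v$, and $d(v^{k+1})\le d(\bar Tv^k)+\bar e\|\delta^k\|$. It follows that $\limsup_kd(v^k)\le\rho$, and $\rho$ was arbitrary. □

To control motion along $\mathcal X$ we need a geometric lemma. For a finite family $\mathcal H$ of affine hyperplanes, let $W(y,\rho)$ be the span of the normals of those members that lie within distance $\rho$ of $y$.

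**Lemma 3.** There is $K$, depending only on $\mathcal H$, with the following property. If $\eta\ge0$ and

$$\|y^{k+1}-y^k\|\le\eta,\qquad y^{k+1}-y^k\in W(y^k,\eta)\qquad\text{for all }k\ge0,$$

then $\|y^k-y^0\|\le K\eta$ for all $k$.

**Proof.** Let $M=2^{|\mathcal H|}$, and let $\nu_H$ be a unit normal of $H\in\mathcal H$. Choose $\sigma>0$ such that $\|\xi\|\le\sigma\max_{H\in\mathcal J}|\langle\nu_H,\xi\rangle|$ for every non-empty $\mathcal J\subseteq\mathcal H$ and every $\xi$ in the span of its normals. Define

$$K_0=0,\qquad K_j=K_{j-1}+M\big(2\sigma(K_{j-1}+1)+1\big).$$

We prove by induction on $j$ that, if $W_0:=W(y^0,(K_j+1)\eta)$ has dimension at most $j$, then $\|y^k-y^0\|\le K_j\eta$ for all $k$. The case $j=n$ is the lemma. For $j=0$ the sequence is constant.

For $j\ge1$ put $\rho=(K_{j-1}+1)\eta$ and $R=M(2\sigma\rho+\eta)=(K_j-K_{j-1})\eta$. Let $\tau\le\infty$ be the first index with $\dim W(y^\tau,\rho)<j$. We claim that $\|y^k-y^0\|\le R$ for every finite $k\le\tau$.

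Suppose this holds for all $l<k$. Since $R+\rho=(K_j+1)\eta$, we have $W(y^l,\rho)\subseteq W_0$ for $l<k$, and equality follows by comparing dimensions. Hence $y^0,\dots,y^k\in y^0+W_0$.

Label each $l<k$ by the set of hyperplanes within $\rho$ of $y^l$. The normals of any label span $W_0$, so two points with the same label are at most $2\sigma\rho$ apart. Starting from index $0$, jump to the last index below $k$ with the current label, advance one step, and repeat. No label is used twice, so we reach $k$ in at most $M$ rounds. Each round moves at most $2\sigma\rho+\eta$, which proves the claim.

If $\tau<\infty$, the case $j-1$ applies to the sequence starting at $y^\tau$. The total displacement is therefore at most $R+K_{j-1}\eta=K_j\eta$. □

**Theorem 4.** Under Assumption 1, the iterates $x^k$ and $z^k$ of (3) converge to a common point $x^\infty\in\mathcal X$ in each of the following cases:

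(i) $g$ is separable or PLQ, and $\delta^k\to0$;

(ii) $g\in\mathcal G_\alpha$ with $0<\alpha\le1$, and $\sum_k\|\delta^k\|^{1+\alpha}<\infty$.

In case (i) with $g$ PLQ, there is $\theta\in(0,1)$ such that

$$\|z^k-x^\infty\|=O\Big(\theta^k+\sup_{j\ge k/2}\|\delta^j\|\Big). \tag{9}$$

**Remark 5.** Case (i) covers resource allocation with arbitrary convex costs for the individual suppliers, including the numerical example of Pan and Cannon (2023). It requires no rate of convergence, unbiasedness or independence of the errors.

**Remark 6.** The sequences $u^k$ and $v^k$ need not converge, as Theorem 8(iii) shows. Theorem 4 therefore cannot be deduced from convergence of the underlying fixed point iteration. If $\mathcal U$ is a singleton, then $u^k$ converges by Lemma 2 and (5).

**Proof.** In both cases Lemma 2, (5) and (8) give $\mathbf{dist}(z^k,\mathcal X)\to0$ and $r^k\to0$. It remains to show that $z^k$ converges.

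*Part I (separable or PLQ costs).* Fix $x^*\in\mathcal X$ and $u^*\in\mathcal U$. From (3),

$$z^k-z^{k+1}=(w^{k+1}+u^*)+(u^{k+1}-u^*). \tag{10}$$

We construct a finite family $\mathcal H$, independent of $k$, such that both brackets belong to $W(z^k,C\eta)$ whenever $d(v^k)+\|\delta^k\|\le\eta$ and $\eta$ is small. For such $k$, (5) and (8) show that $z^k$, $z^{k+1}$ and $x^{k+1}$ are within $C\eta$ of each other and of $\mathcal X$.

For the first bracket write

$$-u^*=Qx^*+c+A^\intercal\mu^*,\qquad w^{k+1}=Qx^{k+1}+c+A^\intercal\mu,$$

where $\mu^*,\mu\ge0$ are supported on the respective active constraints. Then

$$w^{k+1}+u^*=Q(x^{k+1}-x^*)-A^\intercal\mu^*+A^\intercal\mu.$$

Include in $\mathcal H$ the hyperplanes $\{Q_i(x-x^*)=0\}$ and $\{A_ix=(b+D\bar p)_i\}$ for all non-zero rows $Q_i$ and $A_i$. Every $x\in\mathcal X$ minimises $\bar f+\langle u^*,\cdot\rangle$, so

$$\tfrac12(x-x^*)^\intercal Q(x-x^*)+\langle\mu^*,b+D\bar p-Ax\rangle=0.$$

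Both terms are non-negative. Hence the hyperplanes from $Q$, and those with $\mu_i^*>0$, contain $\mathcal X$. Those with $\mu_i>0$ are within $C\|\delta^k\|$ of $x^{k+1}$. Thus $w^{k+1}+u^*\in W(z^k,C\eta)$.

For the second bracket let $G=g-\langle u^*,\cdot\rangle$, let $\mathcal Z=\arg\min G\supseteq\mathcal X$, and write $z=z^{k+1}$. Then $u^{k+1}-u^*\in\partial G(z)$ and $\mathbf{dist}(z,\mathcal Z)\le C\eta$.

If $g$ is separable, $\mathcal Z$ is a product of closed intervals. Add to $\mathcal H$ the coordinate hyperplanes through their finite endpoints. For each $i$, either $z_i$ is interior to its interval, in which case $u_i^{k+1}=u_i^*$, or $z_i$ is within $C\eta$ of an endpoint. Hence $u^{k+1}-u^*\in W(z^k,C\eta)$.

If $g$ is PLQ, $\mathcal Z$ is a polyhedron. Add to $\mathcal H$ the hyperplanes in fixed inequality descriptions of $\mathcal Z$ and of the pieces of $g$. Let $P$ be a piece containing $z$. For small $\eta$, (P1) provides $z'\in P\cap\mathcal Z$ with $\|z'-z\|\le C\eta$.

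Let $\xi$ be parallel to every member of $\mathcal H$ that passes through $z$ or $z'$. For small $|t|$ we have $z+t\xi\in P$ and $z'+t\xi\in P\cap\mathcal Z$. The quadratic representing $G$ on $P$ is convex on the affine hull of $P$ and constant on the line $z'+\mathbb R\xi$. It is therefore constant on the parallel line through $z$, which gives $\xi\perp\partial G(z)$. Again $u^{k+1}-u^*\in W(z^k,C\eta)$.

Now put $\eta_k=\sup_{j\ge k}(d(v^j)+\|\delta^j\|)$, which tends to zero. By (8) and (10), Lemma 3 applies to $(z^l)_{l\ge k}$ for large $k$ and yields

$$\sup_{l\ge k}\|z^l-z^k\|\le C\eta_k. \tag{11}$$

Thus $z^k$ converges.

For PLQ $g$, combine (6) with $d(\bar Tv)^2\le d(v)^2-\|v-\bar Tv\|^2$. This gives $\theta\in(0,1)$ such that $d(v^{j+1})\le\theta^2d(v^j)+\bar e\|\delta^j\|$ for large $j$. Iterating from $j=\lceil k/2\rceil$ and using (11) proves (9).

*Part II (Hölder gradients).* Write $g=\psi+h$. The convex functions $\bar f,\psi,h$ have constant sum on $\mathcal X$, so $h$ is affine there. The tangent plane of $h$ at one point of $\mathcal X$ therefore supports $h$ at all of them, and $\nabla h$ is constant on $\mathcal X$. After moving an affine function from $h$ to $\psi$, we may assume that $h\ge0$ and that $h$ and $\nabla h$ vanish on $\mathcal X$.

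Put $e^k=\nabla h(z^k)$, so that $e^k\to0$. Let $L>0$ be a Hölder constant of $\nabla h$ on a neighbourhood of the compact set $\mathcal X$. For large $k$ with $e^k\ne0$, the choice $t=(\|e^k\|/2L)^{1/\alpha}$ gives

$$0\le h\big(z^k-te^k/\|e^k\|\big)\le h(z^k)-t\|e^k\|+Lt^{1+\alpha}.$$

Hence, for some $\kappa>0$ and all large $k$,

$$h(z^k)\ge\kappa\|e^k\|^{1+1/\alpha}. \tag{12}$$

Consider problem (1) with $\psi$ in place of $g$. It has a solution set $\mathcal X_0\supseteq\mathcal X$ and the same multiplier set $\mathcal U$. Let $T_0=\frac12(I+R_{\bar f}R_\psi)$. Since $z^k=\mathbf{prox}_\psi(v^k-e^k)$,

$$\|z^k-\mathbf{prox}_\psi v^k\|\le\|e^k\|,\qquad\|\bar Tv^k-T_0v^k\|\le\|e^k\|.$$

Let $\hat x^k+\hat u^k$ be the projection of $v^k$ onto $\mathcal X_0+\mathcal U$. Applying (5) and (6) to this PLQ problem, and using Lemma 1, we obtain for large $k$

$$\|u^k-\hat u^k\|\le C\big(\|r^k\|+\|e^k\|+\|\delta^k\|\big). \tag{13}$$

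Choose a cluster point $x^*\in\mathcal X$ of $(z^k)$ and define

$$V^k=\mathbf{dist}(v^k,x^*+\mathcal U)^2.$$

By (4) for the PLQ problem, $\|v^k-x-u\|^2$ splits on $\mathcal X_0\times\mathcal U$ into a function of $x$ plus a function of $u$. Therefore $V^k=\|v^k-x^*-\hat u^k\|^2$. Expanding $\|v^k+r^k-x^*-\hat u^k\|^2$ gives

$$V^{k+1}\le V^k-\|r^k\|^2-2\langle u^k-\hat u^k,z^k-x^*\rangle-2\langle w^{k+1}+\hat u^k,x^{k+1}-x^*\rangle.$$

By monotonicity of $\partial\psi$, the first inner product is at least $\langle e^k,z^k-x^*\rangle\ge h(z^k)$. The second is bounded below by (7), because $-\hat u^k\in\partial\bar f(x^*)$. Using $w^{k+1}+\hat u^k=\hat u^k-u^k-r^k$, (12), (13) and Young's inequality, we find for large $k$

$$\begin{aligned}V^{k+1}&\le V^k-\|r^k\|^2-2\kappa\|e^k\|^{1+1/\alpha}+C\|\delta^k\|\big(\|r^k\|+\|e^k\|+\|\delta^k\|\big)\\&\le V^k+C\|\delta^k\|^{1+\alpha}.\end{aligned}$$

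Thus $V^k$ converges. By (4) and (5), $\sqrt{V^k}$ differs from $\|z^k-x^*\|$ by at most $2d(v^k)$. Hence $\|z^k-x^*\|$ converges, and its limit is zero because $x^*$ is a cluster point. □

## 4. STUDY OF EXAMPLES

This section shows that the summability conditions cannot be relaxed, and then examines the running average.

Write the decision variable as $(y,s)\in\mathbb R^m\times\mathbb R$, take $Q=0$, $c=0$, $\bar p=0$, and set

$$\mathcal C^k=\{y=\delta^k,\ |s|\le3\},\qquad g=\mathcal I_{\{|s|\le1\}}+h. \tag{14}$$

Here $h\ge0$ is convex, $C^1$, and zero on $\{0\}\times[-1,1]$. Assumption 1 holds with $\mathcal X=\{0\}\times[-1,1]$ and $\mathcal U=\{0\}$.

Start from $z^0=u^0=0$, and write $z^k=(y^k,s^k)$ and $s^{-1}=0$. Induction in (3) gives $u^k=(\nu^k,s^{k-1}-s^k)$ and $x^{k+1}=(\delta^k,2s^k-s^{k-1})$, where

$$(y^{k+1},s^{k+1})=\mathbf{prox}_g(\nu^k+\delta^k,s^k),\qquad\nu^{k+1}=\nu^k+\delta^k-y^{k+1}. \tag{15}$$

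If $\delta^k\to0$, Lemma 2 gives $\nu^k\to0$ and $x^{k+1}-z^k\to0$. Divergence of $s^k$ then implies divergence of both primal sequences.

For $0<\alpha\le1$ we use $m=1$ and

$$h(y,s)=\frac1{1+\alpha}\left(\frac{y_+^{1+\alpha}}{(2+s)^\alpha}+\frac{y_-^{1+\alpha}}{(2-s)^\alpha}\right),\qquad|s|<2. \tag{16}$$

This is a sum of perspectives of convex functions, and its gradient is locally $\alpha$-Hölder.

**Theorem 7.** Let $0\le\alpha\le1$, and let $\epsilon_k>0$ be non-increasing with $\epsilon_k\to0$ and $\sum_k\epsilon_k^{1+\alpha}=\infty$. There are a problem (14) with $g\in\mathcal G_\alpha$, and errors with $\|\delta^k\|\le\epsilon_k$, for which neither $x^k$ nor $z^k$ converges. For $\alpha>0$ the planar problem (16) serves for all such bounds. For $\alpha=0$ one can take $n=5$, with $h$ depending on $(\epsilon_k)$.

**Proof.** *Part I ($\alpha>0$).* The number $\nu^{k+1}=\partial_yh(y^{k+1},s^{k+1})$ has the sign of $y^{k+1}$, so both have the sign of $\nu^k+\delta^k$. Also $s^{k+1}$ is the projection of $s^k-\partial_sh(y^{k+1},s^{k+1})$ onto $[-1,1]$. With $\kappa_\alpha=\alpha3^{-1-\alpha}/(1+\alpha)$, this gives

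$$y^{k+1}\ge0\quad\Longrightarrow\quad s^{k+1}\ge\min\{1,\ s^k+\kappa_\alpha(y^{k+1})^{1+\alpha}\}. \tag{17}$$

Suppose $\delta^k=\epsilon_k$ from some index onwards. Since $\nu^k$ is bounded and $\epsilon_k$ is monotone, summation by parts shows that

$$\sum_k\epsilon_k^\alpha(\epsilon_k-y^{k+1})=\sum_k\epsilon_k^\alpha(\nu^{k+1}-\nu^k)$$

has bounded partial sums. Young's inequality $(1+\alpha)\epsilon^\alpha y\le\alpha\epsilon^{1+\alpha}+y_+^{1+\alpha}$ then implies $\sum_k(y_+^k)^{1+\alpha}=\infty$. In particular $y^k$ becomes positive, and by the sign property it stays positive. By (17), $s^k$ reaches $1$ in finite time.

At that time switch to $\delta^k=-\epsilon_k$. By the symmetry $(y,s)\mapsto(-y,-s)$, the sequence $s^k$ reaches $-1$ in finite time. Repeating these switches gives divergence.

*Part II ($\alpha=0$).* Take $m=4$. The errors will carry the multiplier through a sequence of points $a_i$. From each point we let it fall back onto the convex hull of the later ones. This moves $s$ by an amount comparable to the square of the distance fallen.

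*The points.* Let $\varrho_j=j^{-1/4}$ for $j\ge1$. On the sphere of radius $\varrho_j$ in $\mathbb R^4$, choose a maximal set with mutual distances at least $\sqrt{2\varrho_j(\varrho_j-\varrho_{j+1})}$. The angular separation is of order $j^{-1/2}$, so by a covering argument this finite set has at least a constant times $j^{3/2}$ points. List all the points, sphere by sphere, as $a_1,a_2,\dots$, and put

$$\mathcal K_i=\overline{\operatorname{conv}}\{a_l\mid l\ge i\},\qquad\Delta_i=\mathbf{dist}(a_i,\mathcal K_{i+1}).$$

Since $a_i\to0$, we have $0\in\mathcal K_i$ and $\Delta_i\le1$. If $\|a_i\|=\varrho_j$, then $\langle a_l,a_i\rangle\le\varrho_j\varrho_{j+1}$ for all $l>i$. Hence $\Delta_i\ge\varrho_j-\varrho_{j+1}$, which is of order $j^{-5/4}$. Since $\sum_jj^{3/2}j^{-5/2}$ diverges,

$$\sum_i\Delta_i^2=\infty. \tag{18}$$

*The cost.* We shall choose signs $\sigma_j=\pm1$ and positive numbers $\beta_j$ decreasing to zero. Define

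$$\ell_j(y,s)=\langle a_j,y\rangle-\beta_j(2+\sigma_js),\qquad h=\max_{t\in\Theta}\sum_{j\ge1}\big(t_j\ell_j-\beta_{j+1}t_j^2\big),$$

where $\Theta=\{t\mid t_j\ge0,\ \sum_jt_j\le1\}$ is compact in the product topology. The expression being maximised is affine in $(y,s)$. Its coefficients are continuous in $t$ because $a_j,\beta_j\to0$, and its maximiser is unique by strict concavity. By Danskin's theorem (Bonnans and Shapiro, 2000, Theorem 4.13), the convex function $h$ is differentiable, hence $C^1$. It is non-negative and vanishes on $\{0\}\times[-1,1]$.

Define $h_i$ by the same formula with $\beta_j$ replaced by $0$ for all $j\ge i$. It depends only on the choices with index below $i$. Writing $\chi_i(y)=\max_{a\in\mathcal K_i}\langle a,y\rangle\ge0$, we have $h_1=\chi_1$ and

$$\max\{\ell_i,\chi_{i+1}\}\le h_{i+1}\le\max\{\ell_1,\dots,\ell_i,\chi_{i+1}\}. \tag{19}$$

On the strip $|s|\le1$ we have $0\le h_i-h\le4\beta_i$. Adding the strong convexity inequalities of the two proximal problems shows that replacing $h$ by $h_i$ changes the output $(\nu^{k+1},s^{k+1})$ of (15) by at most $2\sqrt{\beta_i}$. Furthermore, for fixed $\delta^k$ the map $(\nu^k,s^k)\mapsto(\nu^{k+1},s^{k+1})$ is non-expansive, because $\mathbf{prox}_g$ is firmly non-expansive.

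*A reference trajectory.* We run (15) in stages, using the functions $h_i$ in place of $h$. Put $\beta_0=\sigma_0=1$. Stage $i$ begins at a state $(\nu,s)\in\mathcal K_i\times[-1,1]$, the first state being $(0,0)$.

First use $h_i$. For $a\in\mathcal K_i$ we have $(a,0)\in\partial h_i(0,s)$, so the proximal image of $(a,s)$ is $(0,s)$. While $\nu^k+\delta^k\in\mathcal K_i$, the recursion therefore adds $\delta^k$ to $\nu^k$ and leaves $s$ fixed. Since $\sum_k\epsilon_k=\infty$, finitely many admissible errors move $\nu$ along a segment to $a_i$. Let $M_i$ be the total number of steps made with $h_i$, including those of the previous stage.

Set $\sigma_i=-\sigma_{i-1}$ if $\sigma_{i-1}s\ge\frac12$, and $\sigma_i=\sigma_{i-1}$ otherwise. Put

$$q_0=2+\sigma_is\in[1,\tfrac52),\qquad\rho_0=\Delta_i,\qquad\phi=\arctan(\rho_0/q_0).$$

For a positive integer $N$ let $\omega=\tan(\phi/N)$ and $\beta_i=\omega\Delta_i$. Choose $N$ so large that

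$$3\omega\le\beta_{i-1},\qquad2M_i\sqrt{\beta_i}\le2^{-i-2},\qquad(q_0^2+\Delta_i^2)\cos^{2N}(\phi/N)\ge q_0^2+\tfrac12\Delta_i^2. \tag{20}$$

The first condition ensures $\beta_i\le\beta_{i-1}/3$.

Now take $N$ steps with $h_{i+1}$ and zero error. To describe them, define for $0\le l\le N$

$$(q_l,\rho_l)=\sqrt{q_0^2+\rho_0^2}\,\cos^l(\phi/N)\big(\cos(\phi-l\phi/N),\ \sin(\phi-l\phi/N)\big).$$

The addition formulae give

$$q_{l-1}=q_l-\omega\rho_l,\qquad\rho_{l-1}=\rho_l+\omega q_l. \tag{21}$$

In particular $1\le q_l<3$ and $0\le\rho_l\le\Delta_i$. Let $\pi_i$ be the projection of $a_i$ onto $\mathcal K_{i+1}$, and put $\xi_i=(a_i-\pi_i)/\Delta_i$. We claim that step $l$ produces

$$\nu_l=\pi_i+\rho_l\xi_i,\qquad s_l=\sigma_i(q_l-2),\qquad y_l=\omega q_l\xi_i.$$

At $(y_l,s_l)$ we have $\ell_i=\langle\pi_i,y_l\rangle=\chi_{i+1}(y_l)\ge0$, whereas $\ell_j\le3\omega-\beta_j\le0$ for $j<i$. By (19), both $\ell_i$ and $\langle\pi_i,y\rangle$ support $h_{i+1}$ at this point. Combining their gradients with weights $\rho_l/\Delta_i$ and $1-\rho_l/\Delta_i$ gives

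$$(\nu_l,-\sigma_i\omega\rho_l)\in\partial h_{i+1}(y_l,s_l).$$

By (21), the sum of this subgradient and $(y_l,s_l)$ is $(\nu_{l-1},s_{l-1})$. This proves the claim.

The stage ends at $(\pi_i,s_N)\in\mathcal K_{i+1}\times[-1,1]$, as the next stage requires. By (20), it has increased $\sigma_is$ by $q_N-q_0\ge\Delta_i^2/12$. In view of (18), the signs $\sigma_i$ change infinitely often. The reference trajectory therefore visits both $s\ge\frac12$ and $s\le-\frac12$ infinitely often.

Finally, run (15) with $h$ and the same errors. By non-expansiveness and (20), its state stays within $\sum_i2M_i\sqrt{\beta_i}\le\frac14$ of the reference state. Hence $s^k$ diverges. □

We now turn to the running average, which is Model 3 of Pan and Cannon (2023). Its errors are of order $k^{-1/2}$, just outside $\ell^2$.

**Theorem 8.** For $k\ge1$, let $\hat p^k$ be the average of the first $k$ terms of an i.i.d. sequence with mean $\bar p$ and finite, non-zero covariance. Suppose that Assumption 1 holds almost surely. Then the following hold almost surely.

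(i) If $g$ is separable or PLQ, then $x^k$ and $z^k$ converge to a point $x^\infty\in\mathcal X$. For PLQ $g$ we have $\|z^k-x^\infty\|=O\big(\sqrt{(\log\log k)/k}\big)$.

(ii) For problem (14), (16) with $\alpha=1$, started at zero, neither $x^k$ nor $z^k$ converges.

(iii) For $n=m=1$, $\bar p=0$, $Q=c=0$, $\mathcal C^k=\{\hat p^k\}$ and $g(z)=|z|$, the multiplier $u^k$ takes each of the values $1$ and $-1$ infinitely often.

**Remark 9.** Slightly faster sampling removes the failure in (ii). If iteration $k$ averages $N_k$ measurements and $\sum_k1/N_k<\infty$, then $\sum_k\|\delta^k\|^2$ has finite expectation. Theorem 4(ii) then applies almost surely to every $g\in\mathcal G_1$. For example, $N_k\sim k\log^2k$ suffices.

**Proof.** Statement (i) follows from Theorem 4 and the law of the iterated logarithm.

For (ii) and (iii), consider the events

$$E_N=\{k\delta^k\ge3\sqrt N\ \text{ for all }N\le k\le3N\}.$$

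The sequence $k\delta^k$ is a centred random walk, so Donsker's theorem gives $\liminf_N\mathbb P(E_N)>0$. The event that infinitely many $E_N$ occur thus has positive probability. It is invariant under finite permutations of the measurements, so its probability is one by the Hewitt–Savage law. On $E_N$ we have $\delta^k\ge N^{-1/2}$ for $N\le k\le3N$. The same conclusions hold for $-\delta^k$.

In (ii) we have $y^{k+1}=(2\pm s^{k+1})\nu^{k+1}$, so

$$|\nu^{k+1}|\le\tfrac12|\nu^k+\delta^k|\le|y^{k+1}|.$$

On $E_N$ the negative part of $\nu^k$ is at least halved at each step of the window. Hence $\nu^k\ge-2^{-N}|\nu^N|$ for $2N\le k\le3N$. Since $(\nu^k)$ is bounded, it follows for large $N$ that $y^{k+1}\ge\frac14N^{-1/2}$ on this range. By (17),

$$s^{3N}\ge\min\{1,\ s^{2N}+\kappa_1/16\}$$

for infinitely many $N$. Any limit of $s^k$ must therefore equal $1$. By symmetry it must also equal $-1$, so no limit exists.

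In (iii), $u^{k+1}$ is the projection of $u^k+\delta^k$ onto $[-1,1]$. On $E_N$ the errors in the window are positive and sum to at least $2$, so $u^k$ reaches $1$. The corresponding events for $-\delta^k$ take it to $-1$. □

## 5. CONCLUSIONS

Under Assumption 1, the accuracy that ADMM-PU requires from its estimator depends on the structure of the cost. With separable or PLQ costs, any convergent estimator makes the decisions converge, even when the multipliers do not. On the class $\mathcal G_\alpha$, a decreasing error bound guarantees convergence exactly when it belongs to $\ell^{1+\alpha}$. Thus summable errors are unnecessary for the resource allocation problem that motivated the algorithm, but no weaker decreasing bound guarantees convergence of the decisions for general convex costs.

Two questions remain. The example for $\alpha=0$ uses five variables in order to obtain (18), and we do not know whether summability can be weakened in smaller dimensions. It would also be useful to treat uncertainty in $A$, where the constraint normals move and Lemma 3 no longer applies.
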